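# An Infeasible-interior-point Method for the $P_0\cap Q_0$-matrix LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the matrices for which linear complementarity problems can be solved by infeasible path following from an arbitrary positive starting point. A method is proposed in which some complementarity products decrease like the square of the residual. If the matrix is in $P_0\cap Q_0$ and the problem is feasible, then from every positive starting point the iterates are bounded and all their accumulation points are solutions. This class strictly contains $P_*$. It cannot be enlarged for methods that need a nonsingular Newton matrix, keep the direction of the residual, and keep the gap within a fixed multiple of its initial value along their steps. The analysis also shows that $M\in P_0\cap Q_0$ if and only if $(x,s)\mapsto((Xs)^{1/2},\,s-Mx)$ maps the positive orthant one-to-one onto a convex cone. For integer data in this class, the method finds an exact solution or detects infeasibility in finitely many steps, and the problem reduces in polynomial time to one $P$-matrix problem of the same order. No polynomial iteration bound is claimed outside $P_*$.

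**Key Words:** linear complementarity problems, $P_0$-matrices, $Q_0$-matrices, infeasible-interior-point algorithm, weighted centers, global convergence.

**Abbreviated Title:** An interior-point method for $P_0\cap Q_0$.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $z=(x,s)\in\mathbb R^{2n}$ such that

$$s=Mx+q,\qquad x\ge0,\qquad s\ge0,\qquad x^Ts=0. \tag{1.1}$$

A point satisfying the first three conditions is *feasible*, and it is *strictly feasible* if also $z>0$. The matrix $M$ belongs to $P_0$ (respectively $P$) if its principal minors are nonnegative (respectively positive). It belongs to $Q_0$ if (1.1) is solvable for every $q$ for which it is feasible. It belongs to $P_*(\kappa)$, where $\kappa\ge0$, if

$$u^TMu+4\kappa\sum_{i=1}^n\max\{u_i[Mu]_i,0\}\ge0\qquad\text{for all }u\in\mathbb R^n .$$

The union $P_*$ of the classes $P_*(\kappa)$ is the class of sufficient matrices [15], and $P\subset P_*\subset P_0\cap Q_0$.

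Since the work of Kojima, Megiddo, Noma and Yoshise [9], $P_*$ has been the standard setting for interior-point methods. Recent advances in complexity also concern this class [5, 10]. Path-following results for more general $P_0$ problems add a boundedness or properness hypothesis [8, 9]. Row sufficient problems can be treated by computing a stationary point of the gap [16].

Pivoting methods go further. Aganagić and Cottle [2] showed that Lemke's method processes every LCP with a matrix in $P_0\cap Q_0$. This class contains the row sufficient matrices, the $P_0$-matrices for which (1.1) is always solvable, and the singular M-matrices (see [3]). By the recent proof of Stone's conjecture [17], it is also the class of fully semimonotone $Q_0$-matrices.

Potra and Sheng [13] gave an infeasible-interior-point algorithm that converges from any positive starting point on solvable $P_*$ problems. Their algorithm does not use $\kappa$, so it can be run on any $P_0$-matrix. This raises the question of how far such convergence extends.

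Their algorithm does not cover $P_0\cap Q_0$. Consider the singular M-matrix problem

$$M=\begin{pmatrix}0&-1\\0&1\end{pmatrix},\qquad q=0. \tag{1.2}$$

When the residual $s-Mx-q$ has been multiplied by $\psi$, so have $s_1+x_2$ and $s_1+s_2$. Hence $x_2s_2=O(\psi^2)$. The neighborhood of [13] requires $x_2s_2$ to be at least a positive constant times $\psi$, so the algorithm stalls from every starting point.

In this paper we show that reducing such products at the rate $\psi^2$ gives global convergence on all of $P_0\cap Q_0$ (Theorem 5.2). We assume neither strict feasibility nor boundedness of the solution set. We also prove the converse (Lemma 5.4 and Theorem 5.5).

The main tool is a comparison inequality that takes the place of the $P_*(\kappa)$ inequality (Theorem 3.4). For $M\in P_0\cap Q_0$, it bounds a feasible point in terms of any strictly feasible point whose complementarity products are at least as large. It has three further consequences:

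- a characterization of $P_0\cap Q_0$ by a convexity property of the weighted centers (Theorem 4.1);
- an infeasibility test for integer data that, unlike the test in [13], does not need $\kappa$ (Theorem 6.2);
- a polynomial reduction to the $P$-matrix LCP (Theorem 6.3).

Independent parameters for the gap and the residual were studied for linear programming by Mizuno, Todd and Ye [11]. The coordinates $(Xs)^{1/2}$ are familiar from target-following methods [7]. Our step is modeled on the safe step of [13].

## 2 A Two-rate Infeasible-interior-point Algorithm

We write $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$, and $e$ denotes a vector of ones. Vector inequalities are componentwise. The $i$-th *pair* of $z=(x,s)$ is $z_{(i)}=(x_i,s_i)$, and its *product* is $x_is_i$. Let

$$\pi z=s-Mx,\qquad V=\ker\pi=\{(u,Mu):u\in\mathbb R^n\},\qquad r=\pi z-q .$$

We use the following standard facts [3, 9]. The matrix

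$$\begin{pmatrix}S&X\\M&-I\end{pmatrix} \tag{2.1}$$

is nonsingular for all $(x,s)>0$ if and only if $M\in P_0$. Equivalently, $M\in P_0$ if and only if

$$\text{no nonzero }d\in V\text{ has a negative product in each of its nonzero pairs.} \tag{2.2}$$

If $M\in P_0$ and $t>0$, then $M+tI\in P$. If $M\in P$, then (1.1) has exactly one solution for each $q$, and $\max_iu_i[Mu]_i>0$ for all $u\ne0$.

The algorithm depends on an index set $\mathcal B\subseteq\{1,\dots,n\}$ and a number $\beta\ge1$, both independent of the starting point. Define

$$m_i=\begin{cases}2,&i\in\mathcal B,\\1,&i\notin\mathcal B,\end{cases}\qquad E=\operatorname{diag}(m_i),\qquad \Psi=\operatorname{diag}(\psi^{m_i}).$$

Given $z^0=(x^0,s^0)>0$, put $w^0=X^0s^0$ and $r^0=\pi z^0-q$. Choose a compact convex set $\mathcal W\subset\mathbb R^n_{++}$ containing $w^0$, and an interior point $p$ of $\mathcal W$, such that

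$$w_i\le w_i^0\quad(i\in\mathcal B),\qquad e^Tw\le\beta\,e^Tw^0,\qquad\text{for all }w\in\mathcal W. \tag{2.3}$$

One possible choice is $\mathcal W=\{w:\alpha w^0\le w\le w^0\}$ and $p=(1+\alpha)w^0/2$, with any $\alpha\in(0,1)$. The iterates lie in the neighborhood

$$\mathcal N=\{(x,s,\psi):\ (x,s)>0,\ \ 0<\psi\le1,\ \ r=\psi r^0,\ \ \Psi^{-1}Xs\in\mathcal W\}.$$

The centering parameter $\lambda$ may be any continuous function from $\mathbb R^{2n}_{++}\times(0,1]$ to $(0,1)$, for example a constant.

**Algorithm 2.1**

*Given $(x^0,s^0)>0$, set $\psi_0\leftarrow1$.*

**for** $k=0,1,2,\dots$

1. Set $(x,s,\psi)\leftarrow(x^k,s^k,\psi_k)$ and $\lambda\leftarrow\lambda(x,s,\psi)$.
2. Solve
$$Su+Xv=\lambda(\Psi p-Xs)-(1-\lambda)EXs,\qquad Mu-v=(1-\lambda)r. \tag{2.4}$$
3. Put $x(\theta)=x+\theta u$, $\ s(\theta)=s+\theta v$, $\ \psi(\theta)=(1-(1-\lambda)\theta)\psi$.
4. Find the largest $\bar\theta\in[0,1]$ such that $(x(\theta),s(\theta),\psi(\theta))\in\mathcal N$ for all $\theta\in[0,\bar\theta]$.
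5. Set $(x^{k+1},s^{k+1},\psi_{k+1})\leftarrow(x(\bar\theta),s(\bar\theta),\psi(\bar\theta))$.

**end for**

Each iteration uses one matrix factorization. We will see that $\mathcal B=\{1,\dots,n\}$ works for every matrix in $P_0\cap Q_0$. For $\mathcal B=\emptyset$ and $p=w^0$, system (2.4) gives the safe direction of [13].

**Lemma 2.2** *If $M\in P_0$, then Algorithm 2.1 is well defined. There is a constant $C_1>0$, depending only on $\mathcal W$ and $p$, such that at each iteration*

$$\frac{\psi_{k+1}}{\psi_k}\le1-\frac{C_1\lambda(1-\lambda)}{1+\delta},\qquad\text{where }\ \delta=\max_i\frac{|u_iv_i|}{x_is_i}. \tag{2.5}$$

**Proof.** The starting point lies in $\mathcal N$, and (2.4) has a unique solution at every point of $\mathcal N$. The residual at $(x(\theta),s(\theta))$ is $\psi(\theta)r^0$, and $\psi(\theta)\ge\lambda\psi>0$ on $[0,1]$. Put

$$w_i(\theta)=x_i(\theta)s_i(\theta)/\psi(\theta)^{m_i},\qquad w=w(0).$$

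As long as $w(\theta)$ stays in $\mathcal W$, no component of $x(\theta)$ or $s(\theta)$ can vanish. Since $\mathcal W$ is closed, $\bar\theta$ exists.

By (2.4),

$$w_i(\theta)=\frac{w_i+\theta\lambda(p_i-w_i)-\theta(1-\lambda)m_iw_i+\theta^2w_i\,u_iv_i/(x_is_i)}{(1-(1-\lambda)\theta)^{m_i}} .$$

For $0\le\theta\le1/2$, the reciprocal of the denominator is $1+(1-\lambda)m_i\theta+O(\theta^2)$, with an absolute constant. Therefore

$$\|w(\theta)-(1-\theta\lambda)w-\theta\lambda p\|\le C(1+\delta)\theta^2,$$

where $C>0$ depends only on $\mathcal W$.

Let $\mathcal W$ contain the ball of radius $\rho>0$ about $p$. If $\theta\le1/2$ and $C(1+\delta)\theta\le\lambda\rho$, then $w(\theta)$ is a convex combination of $w$ and a point of this ball. Hence $\bar\theta\ge C_1\lambda/(1+\delta)$ with $C_1=\min\{1/2,\rho/C\}$, which gives (2.5). $\square$

**Lemma 2.3** *If $M\in P_0$ and the sequence $z^k=(x^k,s^k)$ is bounded, then $\psi_k\to0$, and every accumulation point of $z^k$ solves (1.1).*

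**Proof.** Suppose the decreasing sequence $\psi_k$ has a positive limit. Then all products $x_i^ks_i^k$ are bounded away from zero, so the points $(z^k,\psi_k)$ lie in a compact subset of $\mathbb R^{2n}_{++}\times(0,1]$. By continuity, $\delta$ is bounded on this set and $\lambda(1-\lambda)$ is bounded away from zero. Now (2.5) gives $\psi_k\to0$, a contradiction.

The last assertion follows from $r^k=\psi_kr^0$ and $(x^k)^Ts^k\le\beta\psi_k\,e^Tw^0$. $\square$

It remains to bound the iterates. For $P_*$-matrices this is done with the defining inequality of the class (cf. [13, Lemma 3.1]). In the next section we derive a bound from the $P_0$ and $Q_0$ properties alone.

## 3 Technical Results

The $Q_0$ property says that a product of $n$ quadrants and the product of their boundaries have the same image under $\pi$. We first show that for a $P_0$-matrix this remains true when the quadrants are widened.

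A *wedge* is a set

$$W=\{(\xi,\sigma)\in\mathbb R^2:\ \sigma+a\xi\ge0,\ \ \xi+b\sigma\ge0\},\qquad a,b\ge0,\quad ab<1 .$$

Its boundary $\partial W$ consists of the two rays generated by $(1,-a)$ and $(-b,1)$. The wedge is *strict* if $a,b>0$. For $a=b=0$ it is $\mathbb R^2_+$. We need three elementary properties.

**(W1)** $W+\mathbb R^2_+=W$, and $\{g\in W:g\le f\}$ is compact for each $f\in\mathbb R^2$.

**(W2)** The difference of two points of $\partial W$ has a nonpositive product. If $W$ is strict and the points are distinct, the product is negative.

**(W3)** A vector that is zero or has a positive entry lies in some strict wedge.

For (W3) with $\xi>0$, take $a$ large and then $b$ small. The case $\sigma>0$ is symmetric.

We write $\prod W_i$ for the set of all $z$ with $z_{(i)}\in W_i$ for every $i$, and similarly $\prod\partial W_i$.

**Lemma 3.1** *If $M\in P_0\cap Q_0$, then for any wedges $W_1,\dots,W_n$,*

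$$\pi\Big(\prod W_i\Big)=\pi\Big(\prod\partial W_i\Big). \tag{3.1}$$

**Proof.** We show by induction on $k$ that (3.1) holds whenever $W_i=\mathbb R^2_+$ for all $i>k$. The case $k=0$ is the definition of $Q_0$.

Let $k\ge1$. The right side of (3.1) is a finite union of polyhedral cones, so it is closed. It is contained in the left side, which is convex and has nonempty interior. It therefore suffices to show that the right side contains every interior point $q$ of the left side outside a certain finite union of hyperplanes. We first specify these hyperplanes.

A *pattern* $\tau$ is a choice of one boundary ray of $W_i$ for each $i\ne k$. Let $C_\tau$ be the cone of all $z$ whose pairs with $i\neq k$ lie on the chosen rays, the $k$-th pair being unrestricted. Its linear span $Z_\tau$ has dimension $n+1$, so $\dim(Z_\tau\cap V)\ge1$. Call $\tau$ *regular* if $Z_\tau\cap V$ is spanned by a single vector whose $k$-th pair is nonzero.

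- If $\tau$ is regular, then $\pi(Z_\tau)=\mathbb R^n$. We require that $q$ not lie on the boundary of the polyhedral cone $\pi(C_\tau)$.
- If $\tau$ is not regular, then each of the $n$-dimensional spaces $Z_\tau\cap\{x_k=0\}$ and $Z_\tau\cap\{s_k=0\}$ contains a nonzero vector of $V$. Their images under $\pi$ are proper subspaces of $\mathbb R^n$. Let $H$ be the union of all these images. We require that $q\notin H$.

Fix such a $q$, and define

$$\Gamma=\{z_{(k)}:\ \pi z=q,\ \ z\in C_\tau\text{ for some regular }\tau\}\subset\mathbb R^2 .$$

This is a finite union of polyhedra, so it is closed. We have to prove that $\Gamma$ meets $\partial W_k$.

*Step 1: any two points of $\Gamma$ are comparable in the componentwise order.*

Suppose not. Then there are regular patterns $\tau,\tau'$ and points $z\in C_\tau$, $z'\in C_{\tau'}$ with $\pi z=\pi z'=q$, such that $z_{(k)}-z'_{(k)}$ has a negative product. Since $q$ is interior to $\pi(C_\tau)$, it is the image of a relative interior point of $C_\tau$. Moving $z$ slightly towards that point, we may assume that $z$ is in the relative interior of $C_\tau$. The same applies to $z'$.

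Put $\pi_t(x,s)=s-(M+tI)x$. Because $\pi$ maps $Z_\tau$ onto $\mathbb R^n$, for small $t>0$ there are $z(t)\in Z_\tau$ with $\pi_tz(t)=q$ and $z(t)\to z$ as $t\to0$. Thus $z(t)\in C_\tau$ for small $t$. Define $z'(t)\in C_{\tau'}$ in the same way.

For small $t$, the difference $(u,v)=z(t)-z'(t)$ satisfies $v=(M+tI)u$ and $u_kv_k<0$. By (W2), it also satisfies $u_iv_i\le0$ for $i\ne k$. This contradicts $M+tI\in P$.

*Step 2: every nonempty open subset of*

$$G=\{c\in\mathbb R^2:\ \text{there is }z\text{ with }\pi z=q,\ \ z_{(k)}\ge c,\ \ z_{(i)}\in W_i\ (i\ne k)\}$$

*contains a point $c$ such that $c+\partial\mathbb R^2_+$ meets $\Gamma$.*

Let $\iota c\in\mathbb R^{2n}$ have $k$-th pair $c$ and all other pairs zero. The set of $c$ with $q-\pi\iota c\in H$ is a finite union of affine subspaces of $\mathbb R^2$. None of them contains $0$, so all are proper. Hence the given open set contains a point $c$ with $q-\pi\iota c\notin H$.

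Since $c\in G$, the induction hypothesis applies to $q-\pi\iota c$, with $W_k$ replaced by $\mathbb R^2_+$. It gives a point $z'$ with

$$\pi z'=q-\pi\iota c,\qquad z'_{(k)}\in\partial\mathbb R^2_+,\qquad z'_{(i)}\in\partial W_i\quad(i\ne k).$$

Choose $\tau$ with $z'\in C_\tau$. This pattern is regular, because $\pi z'\notin H$. Since $z'+\iota c\in C_\tau$ and $\pi(z'+\iota c)=q$, we get $c+z'_{(k)}\in\Gamma$.

*Step 3: $\Gamma$ meets $\partial W_k$.*

Since $q$ is interior to $\pi(\prod W_i)$, we have $q=\pi z$ for an interior point $z$ of $\prod W_i$. Apply Step 2 to the nonempty open set $\{c\in\operatorname{int}W_k:c<z_{(k)}\}$. By (W1) we obtain $\Gamma\cap W_k\ne\emptyset$. By Step 1 and the compactness in (W1), the closed set $\Gamma\cap W_k$ has a least element $f$.

Suppose that $\Gamma\cap\partial W_k=\emptyset$. Then $\Gamma'=\Gamma\setminus W_k=\Gamma\setminus\operatorname{int}W_k$ is closed and does not contain $f$. Every $g\in\Gamma'$ satisfies $g\le f$, because the alternative $g\ge f$ would imply $g\in W_k$.

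Consequently, for all $c<f$ close enough to $f$, no point $g\in\Gamma'$ satisfies $g\ge c$. On the other hand, every $g\in\Gamma\cap W_k$ satisfies $g\ge f>c$. Thus $c+\partial\mathbb R^2_+$ misses $\Gamma$ for all these $c$. They form a nonempty open subset of $G$, which contradicts Step 2. $\square$

We call $d\in V$ *admissible* if each nonzero pair of $d$ has a negative entry. The next proof ends by moving far along a solution of the homogeneous problem to reverse all signs. That device is familiar from the theory of $P_0$-matrices that are $Q$-matrices [1].

**Lemma 3.2** *Let $M\in P_0\cap Q_0$ and let $d\in V$ be admissible. Then there is no nonzero $h\in V$ with $h\ge0$ whose support is contained in $\{j:d_j>0\}$.*

**Proof.** Suppose such an $h$ exists, and let $T=\{i:h_{(i)}\ne0\}$. For $i\in T$, the pair $d_{(i)}$ has one positive and one negative entry. The pair $h_{(i)}$ is positive in the first of these positions and zero in the second.

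For $i\in T$ let $W_i=\mathbb R^2_+$. For $i\notin T$ use (W3) to choose a strict wedge $W_i$ containing $-d_{(i)}$. Let $d'$ be obtained from $d$ by setting the pairs in $T$ to zero. Then $-d'\in\prod W_i$, so Lemma 3.1 gives $z\in\prod\partial W_i$ with $z+d'\in V$. For $t>0$ consider

$$g=d+th-(z+d')\in V .$$

For $i\notin T$ we have $g_{(i)}=-z_{(i)}$. By (W2), this pair is zero or has a negative product.

For $i\in T$ we have $g_{(i)}=d_{(i)}+th_{(i)}-z_{(i)}$ with $z_{(i)}\ge0$. The entry in which $d_{(i)}$ is negative remains negative, and the other entry is positive for large $t$.

Since $T\ne\emptyset$, the vector $g$ contradicts (2.2). $\square$

A nonzero vector of $V$ with minimal support is called *elementary*. Up to scaling there are finitely many such vectors. Every $d\in V$ is a sum of elementary vectors $g$ that *conform* to $d$, in the sense that $g_j\ne0$ implies $g_jd_j>0$ [14]. Let

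$$\chi=\max\{|g_j|/|g_l|:\ g\text{ elementary in }V,\ g_l\ne0\}\ \ge1$$

be the circuit imbalance of $V$ (cf. [4]). It is finite for every $M$. We write $d^-=\max\{-d,0\}$.

**Lemma 3.3** *If $M\in P_0\cap Q_0$ and $d\in V$ is admissible, then $d_j\le\chi\|d^-\|_1$ for all $j$.*

**Proof.** Write $d=\sum_lg^l$, with elementary vectors $g^l$ conforming to $d$. By Lemma 3.2 each $g^l$ has a negative entry, so $g^l_j\le\chi\|(g^l)^-\|_1$. Conformity gives $\sum_l\|(g^l)^-\|_1=\|d^-\|_1$. Summing over $l$ proves the claim. $\square$

**Theorem 3.4** *Let $M\in P_0\cap Q_0$. If $z=(x,s)\ge0$ and $\hat z=(\hat x,\hat s)>0$ satisfy $\pi z=\pi\hat z$ and $Xs\le\hat X\hat s$, then*

$$\|z\|_\infty\le\chi\,\|\hat z\|_1. \tag{3.2}$$

**Proof.** The vector $d=z-\hat z$ is admissible, since a nonzero nonnegative pair $d_{(i)}$ would give $x_is_i>\hat x_i\hat s_i$. Also $d^-\le\hat z$. If $d_j\le0$, then $z_j\le\hat z_j$. If $d_j>0$, then Lemma 3.3 gives

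$$z_j\le\hat z_j+\chi\sum_{l\ne j}\hat z_l\le\chi\|\hat z\|_1 .\qquad\square$$

The bound (3.2) does not deteriorate as $\hat z$ approaches the boundary of the orthant. This is what allows us to treat problems with no strictly feasible point.

For the converse results we need one more observation.

**Lemma 3.5** *Let $M$ be any matrix. If $z^k\ge0$, $(x^k)^Ts^k\to0$ and $\pi z^k\to q$, then (1.1) is solvable.*

**Proof.** Replace a smallest entry in each pair of $z^k$ by zero. The resulting points lie in $\prod\partial\mathbb R^2_+$, and their images under $\pi$ still tend to $q$. The set $\pi(\prod\partial\mathbb R^2_+)$ is closed, so it contains $q$. $\square$

## 4 Convexity and Weighted Centers

For $w>0$, a *weighted center* is a solution of

$$Xs=w,\qquad s=Mx+q,\qquad (x,s)>0. \tag{4.1}$$

Such problems are studied for sufficient matrices in [9, 12]. Outside that class, strict feasibility does not imply that (4.1) is solvable for all $w$. For the matrix in (1.2), for instance, $x_2s_2$ is bounded on every feasible set. The next theorem describes what remains true. Define

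$$\Phi(x,s)=\big((Xs)^{1/2},\ s-Mx\big),$$

where the square root is taken componentwise.

**Theorem 4.1** *For any real square matrix $M$ the following are equivalent.*

*(i) $M\in P_0\cap Q_0$.*

*(ii) For every $q$, every strictly feasible point $(\hat x,\hat s)$ and every $w$ with $0<w\le\hat X\hat s$, system (4.1) has exactly one solution.*

*(iii) $\Phi$ is one-to-one on $\mathbb R^{2n}_{++}$, and $\Phi(\mathbb R^{2n}_{++})$ is convex.*

*In this case $\Phi$ is a diffeomorphism of $\mathbb R^{2n}_{++}$ onto an open convex cone.*

**Proof.** (i) $\Rightarrow$ (ii). The difference of two solutions of (4.1) lies in $V$, and each of its nonzero pairs has a negative product. Uniqueness follows from (2.2).

For existence, let $J$ be the set of $t\in[0,1]$ for which (4.1) is solvable with weight $(1-t)\hat X\hat s+tw$. Then $0\in J$. The set $J$ is relatively open, because (2.1) is nonsingular. It is closed, because the corresponding solutions are bounded by Theorem 3.4 and their products are at least $w$. Hence $1\in J$.

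(ii) $\Rightarrow$ (iii). Taking $w=\hat X\hat s$ shows that $\Phi$ is one-to-one. Let $z^1,z^2>0$ and $t\in[0,1]$, and put

$$(\nu,q)=(1-t)\Phi(z^1)+t\Phi(z^2),\qquad \hat z=(1-t)z^1+tz^2 .$$

Then $\pi\hat z=q$, and the concavity of the geometric mean gives $\hat x_i\hat s_i\ge\nu_i^2$. Applying (ii) with $w_i=\nu_i^2$ shows that $(\nu,q)$ is in the image of $\Phi$.

(iii) $\Rightarrow$ (i). Suppose $d=(u,v)$ violates (2.2). Define $z_{(i)}$ to be $(u_i,-2v_i)$ if $u_i>0$, to be $(-2u_i,v_i)$ if $u_i<0$, and to be $(1,1)$ if $d_{(i)}=0$. Then $z$ and $z+d$ are distinct positive points with the same image under $\Phi$. This contradiction shows that $M\in P_0$.

The map $\Phi$ is positively homogeneous and continuous on $\mathbb R^{2n}_+$. Hence the closure of $\Phi(\mathbb R^{2n}_{++})$ is a convex cone, and it contains $(0,\pi z)$ for every coordinate unit vector $z$. It therefore contains $(0,q)$ whenever (1.1) is feasible. By Lemma 3.5, $M\in Q_0$.

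The last assertion follows from the nonsingularity of (2.1) and the inverse function theorem. $\square$

Convexity gives a theorem of the alternative for the nonlinear system (4.1).

**Corollary 4.2** *Let $M\in P_0\cap Q_0$ and $w>0$. Then (4.1) is solvable if and only if*

$$q^Ty>2\sum_{i=1}^n\sqrt{-w_i\,y_i\,[M^Ty]_i}\qquad\text{for all }y\ne0\text{ with }y\ge0,\ M^Ty\le0. \tag{4.2}$$

**Proof.** By Theorem 4.1(ii), the set of $q$ for which (4.1) is solvable is

$$\mathcal Q=\pi\{z>0:Xs\ge w\}.$$

This set is nonempty and convex, and it is open because the image of $\Phi$ is open. By separation, $q\in\mathcal Q$ if and only if $y^Tq>\inf_{q'\in\mathcal Q}y^Tq'$ for all $y\ne0$.

Now $y^T\pi z=\sum_i(y_is_i-[M^Ty]_ix_i)$. The infimum is $-\infty$ unless $y\ge0$ and $M^Ty\le0$. In that case, minimizing over each pair gives the right side of (4.2). $\square$

Theorem 4.1 also explains the rate $\psi^2$. For a feasible problem, $(0,q)$ lies in the closure of the image of $\Phi$. The half-open segment from $\Phi(z^0)$ to $(0,q)$ therefore stays in the image. Its preimage is the path

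$$Xs=\psi^2w^0,\qquad r=\psi r^0,\qquad 0<\psi\le1 .$$

## 5 Global Convergence

The faster rate is needed only for the indices in

$$\mathcal B(M)=\{i:\ h_{(i)}=0\text{ for all }h\in V\text{ with }h\ge0\}.$$

This set can be found by one linear program, which computes a nonnegative vector of $V$ with maximal support.

Tucker's theorem states that there are nonnegative vectors in $V$ and in $V^\perp$ whose sum is positive (see [14]). Since $V^\perp=\{(-M^Ty,y):y\in\mathbb R^n\}$, there is a vector $y$ with

$$y\ge0,\qquad M^Ty\le0,\qquad y_i>0>[M^Ty]_i\quad\text{for all }i\in\mathcal B(M). \tag{5.1}$$

If $M\in P_*$, then $M^T\in P_*$ by [15], and (5.1) forces $\mathcal B(M)=\emptyset$.

Suppose that $\mathcal B\supseteq\mathcal B(M)$. By scaling a nonnegative vector of $V$ with maximal support, we obtain $h=(h^x,h^s)\in V$ with

$$h\ge0,\qquad x_i^0h_i^s+s_i^0h_i^x\ge\max_{w\in\mathcal W}w_i\quad\text{for all }i\notin\mathcal B. \tag{5.2}$$

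For $\mathcal B=\{1,\dots,n\}$ we may take $h=0$.

**Lemma 5.1** *Let $M\in P_0\cap Q_0$ and $\mathcal B\supseteq\mathcal B(M)$, and let $\bar z$ be feasible for (1.1). Then every $(z,\psi)\in\mathcal N$ satisfies*

$$\|z\|_\infty\le\chi\big(\|z^0\|_1+\|\bar z\|_1+\|h\|_1\big). \tag{5.3}$$

**Proof.** Put $\hat z=\psi z^0+(1-\psi)\bar z+h$. Then $\hat z>0$ and $\pi\hat z=q+\psi r^0=\pi z$. Moreover,

$$\hat x_i\hat s_i\ge\psi^2w_i^0+\psi\,(x_i^0h_i^s+s_i^0h_i^x).$$

For $i\in\mathcal B$ the first term is at least $x_is_i$, by (2.3). For $i\notin\mathcal B$ the second term is at least $x_is_i$, by (5.2). Theorem 3.4 now gives (5.3). $\square$

Lemmas 2.2, 2.3 and 5.1 together prove our main convergence result.

**Theorem 5.2** *Suppose that $M\in P_0\cap Q_0$, that $\mathcal B\supseteq\mathcal B(M)$, and that (1.1) is feasible. Then, for every starting point $(x^0,s^0)>0$, Algorithm 2.1 generates a sequence that satisfies (5.3) and*

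$$\lim_{k\to\infty}(x^k)^Ts^k=0,\qquad\lim_{k\to\infty}r^k=0. \tag{5.4}$$

*Every accumulation point of the sequence solves (1.1).*

For almost every feasible right-hand side the convergence is linear.

**Corollary 5.3** *Under the hypothesis of Theorem 5.2, suppose that $\lambda$ is constant and that $q$ is not a linear combination of fewer than $n$ columns of $[-M\ \ I]$. Then there is $\gamma<1$, depending on the problem, the starting point and the parameters, such that $\psi_{k+1}\le\gamma\psi_k$ for all $k$.*

**Proof.** By the assumption on $q$, every solution has exactly one positive entry in each pair, and the corresponding columns of $[-M\ \ I]$ are independent. Hence (2.1) is nonsingular at every solution.

The closure of $\{z^k\}$ is compact and consists of iterates and solutions. On this set the inverse of (2.1) is bounded, and each $\max\{x_i,s_i\}$ is bounded away from zero. The directions $(u,v)$ are therefore bounded, and so is the smaller of $|u_i|/x_i$ and $|v_i|/s_i$. By (2.4), the sum

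$$\frac{u_i}{x_i}+\frac{v_i}{s_i}=\lambda\Big(\frac{\psi^{m_i}p_i}{x_is_i}-1\Big)-(1-\lambda)m_i$$

is bounded on $\mathcal N$. Thus both ratios are bounded, so $\delta$ is bounded, and (2.5) applies. $\square$

We next show that the $Q_0$ assumption is necessary, even if convergence is required only for solvable problems. The following lemma does not refer to a particular algorithm.

**Lemma 5.4** *Let $M$ be any matrix. Suppose there is a number $\beta$ with the following property: whenever (1.1) is solvable and $z^0>0$, some $z\ge0$ has residual $r^0/2$ and gap $x^Ts\le\beta(x^0)^Ts^0$. Then $M\in Q_0$.*

**Proof.** Let $\mathcal K$ be the closed cone of right-hand sides for which (1.1) is solvable. Let $\mathcal K'$ consist of those elements of $\mathcal K$ for which there is also a strictly feasible point. We claim that

$$\mathcal K'+\mathcal K\subseteq\mathcal K'. \tag{5.5}$$

Take $q'\in\mathcal K'$ and $q\in\mathcal K$. Convex combinations of a solution and a strictly feasible point for $q'$ give points $z^0>0$ with $\pi z^0=q'$ and arbitrarily small gap. Use them as starting points for the problem with right-hand side $q$. The hypothesis gives points $z\ge0$ with $\pi z=(q+q')/2$ and arbitrarily small gap. By Lemma 3.5, $q+q'\in\mathcal K$. The sum of $z^0$ and a solution for $q$ is strictly feasible for $q+q'$. This proves (5.5).

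For $\eta>0$ we have $\eta e\in\mathcal K'$. Every nonnegative multiple of a column of $[-M\ \ I]$ lies in $\mathcal K$, and every feasible right-hand side $q$ is a sum of such multiples. Repeated use of (5.5) gives $\eta e+q\in\mathcal K$. Letting $\eta\to0$, we get $q\in\mathcal K$. $\square$

Consider any method whose iterates are joined by a continuous curve in $\mathbb R^{2n}_+$ on which the residual is a multiple of $r^0$ and the gap is at most $\beta(x^0)^Ts^0$, with $\beta$ fixed. If the method achieves (5.4) for all solvable problems with matrix $M$ and all positive starting points, then Lemma 5.4 gives $M\in Q_0$. If it also needs (2.1) to be nonsingular at the starting point, then $M\in P_0$.

**Theorem 5.5** *Fix $M$, $\mathcal B$ and $\beta$. The following are equivalent.*

*(i) For every $q$ for which (1.1) is solvable and every positive starting point, the linear systems of Algorithm 2.1 are nonsingular and (5.4) holds.*

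*(ii) $M\in P_0\cap Q_0$ and $\mathcal B\supseteq\mathcal B(M)$.*

**Proof.** By Theorem 5.2, (ii) implies (i).

Assume (i). The segments joining consecutive iterates lie in $\mathcal N$. By (2.3) and the preceding paragraph, $M\in P_0\cap Q_0$.

Suppose that $i\in\mathcal B(M)\setminus\mathcal B$. Take the solvable problem with $q=0$, and let $y$ satisfy (5.1). On $\mathcal N$ we have

$$y^Ts+(-M^Ty)^Tx=\psi\,y^Tr^0 .$$

All terms on the left are nonnegative, so $x_i$ and $s_i$ are both $O(\psi)$. Since $x_is_i\ge\psi\min_{w\in\mathcal W}w_i$, it follows that $\psi$ and $x_is_i$ are bounded away from zero on $\mathcal N$. This contradicts (5.4). $\square$

## 6 Infeasibility Detection and Computational Complexity

The known complexity on $P_*(\kappa)$ is retained. There $\mathcal B(M)=\emptyset$, so we may take $\mathcal B=\emptyset$ and $p=w^0$, together with the neighborhood of [13] (with fixed parameters and $\alpha<1$) and its centering rule (3.8). Every step of Algorithm 2.1 is then a safe step of [13], and estimate (3.11) of that paper applies. For solvable problems and the large starting points specified there, $O((1+\kappa)^2n\ln(1/\epsilon))$ iterations reduce $\psi$ to $\epsilon$.

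In the rest of this section $M$ and $q$ are integral. Let $\Delta\ge1$ be an integer upper bound on the absolute values of the minors of $[M\ \ q]$. Hadamard's inequality gives such a bound, of length polynomial in the input length. By Cramer's rule, $\chi\le\Delta$, and a feasible problem has a basic feasible point $\bar z$ with $\|\bar z\|_1\le n\Delta$. We use a standard rounding argument.

**Lemma 6.1** *Select one position in each pair. Suppose that $z\ge0$ vanishes in the selected positions and that $\|\pi z-q\|_\infty<1/(n\Delta)$. Then (1.1) has a solution vanishing in these positions, and one can be found by linear programming.*

**Proof.** Let $A$ consist of the columns of $[-M\ \ I]$ in the other $n$ positions. Suppose that $q$ is not a nonnegative combination of these columns. By Farkas' lemma there is $y$ with $A^Ty\ge0$ and $q^Ty<0$.

We may take $y$ on an extreme ray of the intersection of $\{y:A^Ty\ge0\}$ with an orthant. By Cramer's rule, we may scale it to be integral with $\|y\|_\infty\le\Delta$. Then

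$$1\le y^T(\pi z-q)\le n\Delta\|\pi z-q\|_\infty<1,$$

a contradiction. $\square$

**Theorem 6.2** *Let $M\in P_0$ and $\mathcal B\supseteq\mathcal B(M)$, and let $h\in V$ satisfy (5.2). Insert the following tests at the start of each iteration of Algorithm 2.1.*

*(a) Stop if $\ \|r^k\|_\infty+n\Delta\max_i\min\{x_i^k,s_i^k\}<1/(n\Delta)$.*

*(b) Stop if $\ \|z^k\|_\infty>\Delta(\|z^0\|_1+n\Delta+\|h\|_1)$.*

*Then the algorithm stops after finitely many iterations, from any positive starting point. In case (a), one linear program gives an exact solution. In case (b), either (1.1) is infeasible or $M\notin Q_0$.*

**Proof.** If the algorithm never stops, then the iterates are bounded, by test (b). Lemma 2.3 gives $\psi_k\to0$, so test (a) is eventually satisfied. This is a contradiction.

In case (a), set a smallest entry in each pair of $z^k$ to zero. The entries of $[-M\ \ I]$ are at most $\Delta$ in absolute value, so the resulting point satisfies the hypothesis of Lemma 6.1. The conclusion in case (b) follows from Lemma 5.1. $\square$

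Regularized solutions of $P_0$ problems are known to be bounded when the solution set is nonempty and bounded [6]. For $M\in P_0\cap Q_0$, Lemma 3.3 gives an explicit bound under feasibility alone.

**Theorem 6.3** *Let $M\in P_0\cap Q_0$, let (1.1) be feasible, and let $0<\epsilon<1/(2n^2\Delta^3)$. Let $(x^\epsilon,s^\epsilon)$ be the unique solution of the LCP with data $(M+\epsilon I,\,q)$. Then (1.1) has a solution with*

$$x_i=0\ \text{ if }x_i^\epsilon=0,\qquad s_i=0\ \text{ if }x_i^\epsilon>0 .$$

*Consequently, the LCP with integer data is solvable in polynomial time on $P_0\cap Q_0$ if and only if it is solvable in polynomial time on $P$.*

**Proof.** First let $\hat z>0$ be arbitrary. Let $x$ be the first component of the solution of the LCP with data $(M+\epsilon I,\,\pi\hat z)$. Put

$$z=(x,\ Mx+\pi\hat z),\qquad d=z-\hat z\in V .$$

Each pair of $z$ is either $(0,\sigma)$ with $\sigma\ge0$, or $(x_i,-\epsilon x_i)$ with $x_i>0$. Hence $d$ is admissible and $d^-\le\hat z+(0,\epsilon x)$. As in the proof of Theorem 3.4, Lemma 3.3 gives

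$$\|x\|_\infty\le\chi\big(\|\hat z\|_1+\epsilon\|x\|_1\big).$$

Since $\epsilon n\chi\le1/2$, we obtain $\|x\|_\infty\le2\chi\|\hat z\|_1$.

Now take $\hat z=\bar z+\eta e$, where $\bar z$ is a basic feasible point of (1.1), and let $\eta\downarrow0$. The solutions are bounded, and each of their accumulation points solves the LCP with data $(M+\epsilon I,\,q)$. By uniqueness,

$$\|x^\epsilon\|_\infty\le2\chi\|\bar z\|_1\le2n\Delta^2 .$$

Therefore $\|\pi(x^\epsilon,s^\epsilon)-q\|_\infty=\epsilon\|x^\epsilon\|_\infty<1/(n\Delta)$, and Lemma 6.1 applies.

For the last assertion, test feasibility by linear programming, solve the $P$-matrix problem with $\epsilon=1/(3n^2\Delta^3)$, and recover a solution by Lemma 6.1. The converse holds because $P\subset P_0\cap Q_0$. $\square$

This gives a polynomial bound for a family of matrices that need not belong to $P_*$, such as the matrix in (1.2).

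**Corollary 6.4** *Let $M\in Q_0$ be an integer block lower triangular matrix whose diagonal blocks lie in $P_*(\kappa)$ for a given $\kappa$. Then (1.1) can be solved, or shown to be infeasible, in a number of arithmetic operations polynomial in $\kappa$ and the input length.*

**Proof.** The principal minors of $M$ are products of principal minors of the blocks, so $M\in P_0$. By Theorem 6.3 it suffices to solve the problem with matrix $M+\epsilon I$.

This can be done one block at a time. Each diagonal block of $M+\epsilon I$ lies in $P\cap P_*(\kappa)$. The algorithm of [9] solves such a problem exactly in a number of operations polynomial in $\kappa$ and its input length. The block solutions are subvectors of the unique solution of the whole regularized problem, so by Cramer's rule all right-hand sides that arise have polynomial length. $\square$

## 7 Concluding Remarks

- Algorithm 2.1 converges from every positive starting point on every feasible problem with a matrix in $P_0\cap Q_0$. Interior-point methods thus cover the class for which Lemke's method was shown to work in [2].
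- With $\mathcal B=\{1,\dots,n\}$ the algorithm needs no preprocessing and no estimate of $\kappa$ or $\chi$. With $\mathcal B=\mathcal B(M)$ and the parameters of [13], it keeps the polynomial bound of [13] on $P_*(\kappa)$.
- The class $P_0\cap Q_0$ is the largest possible for the methods described after Lemma 5.4. It is also exactly the class for which $\Phi$ is one-to-one with convex image.
- We have not proved a polynomial iteration bound on all of $P_0\cap Q_0$, nor a linear rate for right-hand sides excluded by Corollary 5.3. By Theorem 6.3, polynomial-time solvability of the whole class is equivalent to that of the $P$-matrix LCP, which remains open.
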